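# The Three-Halves Width Threshold for Gauge Alignment in Transformer Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of an attention head come in pairs of $d\times k$ matrices, and each pair has a $\mathrm{GL}(k)$ gauge symmetry. Gauge alignment, a first step in merging two Transformers, seeks the transformation that brings one pair closest to another in Frobenius norm. Appending $p$ zero columns preserves both functions and enlarges the group to $\mathrm{GL}(k+p)$. For pairs of full column rank, we determine exactly how many extra columns make alignment tractable, assuming $\mathrm P\ne\mathrm{NP}$.

For $p\ge\lfloor k/2\rfloor$, the optimal squared distance is the value of a semidefinite program. For every efficiently computable choice $p(k)<\lfloor k/2\rfloor$, computing it to accuracy $2^{-k^2}$ is NP-hard, even when all four matrices have orthonormal columns. Two unconditional results show the same transition. Below $\lfloor k/2\rfloor$, one more column can reduce the distance by an unbounded factor. The alignment objective is free of spurious local minima for generic weights if and only if $p\ge k/2$.

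## 1 Introduction

Two Transformers can compute similar functions with very different weights. The attention scores of a head depend only on $W_QW_K^\top$, and its values reach the output only through $W_VW_O$. Before two sets of weights are compared or averaged, the freedom in these factorizations must be used to bring them together.

Anonymous (n.d.) describes this freedom by the group
$$G_{\max}=\big(\mathrm{GL}(d_k)^h\times \mathrm{GL}(d_v)^h\big)\rtimes S_h$$
and proposes to minimize $\|\theta_1-g(\theta_2)\|_F$ over $g\in G_{\max}$ before averaging (Proposition E.10 and Algorithm 4 there). Table 9 of that paper lists a cubic cost for this step. We ask how far the proposal can be taken.

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds this minimizer. There is, however, a way to enlarge the group without changing either model's function: pad each head with zero columns. Our main result identifies the exact amount of padding at which the obstruction disappears.

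**Our Contributions.** For a pair of width $k$ with full column rank, widened by $p$ columns, we prove the following.

1. **Convexity at three halves of the width.** For $p\ge\lfloor k/2\rfloor$, alignment is a semidefinite program, and further widening gains nothing.
2. **A matching lower bound.** High-accuracy alignment is NP-hard even at $p=\lfloor k/2\rfloor-1$. If $p\le k/2-k^{c}$ for a fixed $c>0$, inverse-polynomial accuracy is already NP-hard.
3. **An unbounded gap.** When the two pairs have the same column spaces, close products guarantee close aligned weights exactly when $p\ge\lfloor k/2\rfloor$.
4. **The exact landscape threshold.** For $p\ge k/2$ and generic weights, all second-order critical points are globally optimal. For each $p<k/2$, an open set of weights has spurious local minima.

## 2 Gauge Alignment and Mathematical Framework

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\operatorname{sk}Z=(Z-Z^\top)/2$.

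### 2.1 Widened Heads

A *pair* consists of two matrices $Q,K\in\mathbb R^{d\times k}$ of full column rank. It represents either $(W_Q,W_K)$ or $(W_V,W_O^\top)$ for one head. We assume that there are no biases and that heads do not share weights. With rotary embeddings (RoPE), the results concern the value–output pair only.

A bar denotes padding with $p$ zero columns, so $\bar Q=[Q\ \ 0]$. The softmax scale keeps its original value, so padding preserves the function.

**Definition 2.1 (Alignment Distance).** For pairs $(Q_1,K_1)$ and $(Q_2,K_2)$, let
$$f_p(G)=\|\bar Q_2G-\bar Q_1\|^2+\|\bar K_2G^{-\top}-\bar K_1\|^2,\qquad \Delta_p=\min_{G\in \mathrm{GL}(k+p)}f_p(G).$$

### 2.2 Normal Form

The objective depends only on the first $k$ rows $A$ of $G$ and the first $k$ rows $B$ of $G^{-\top}$. These satisfy $AB^\top=I$. Every solution of this equation arises: form $G$ by appending to $A$ a basis of the row vectors $z$ with $zB^\top=0$.

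Write $Q_2=\hat QR_Q$ and $K_2=\hat KR_K$, where $\hat Q,\hat K\in\mathbb R^{d\times k}$ have orthonormal columns. Put
$$M=R_QR_K^\top,\quad X_0=\hat Q^\top Q_1,\quad Y_0=\hat K^\top K_1,\quad \rho=\|Q_1-\hat QX_0\|^2+\|K_1-\hat KY_0\|^2 .$$
The matrix $M$ is invertible. The number $\rho$ measures the mismatch of column spaces, which no gauge transformation can reduce. Substituting $X=R_QA$ and $Y=R_KB$ gives
$$\Delta_p=\rho+\min\big\{\|X-\bar X_0\|^2+\|Y-\bar Y_0\|^2:\ X,Y\in\mathbb R^{k\times(k+p)},\ XY^\top=M\big\}.\tag{1}$$
The minimum is attained, since it is a squared distance to a nonempty closed set.

## 3 The Exact Width Threshold

**Theorem 3.1 (Convexity at the Threshold).** *For $p\ge\lfloor k/2\rfloor$, the distance $\Delta_p$ is the minimum of*
$$\langle Q_2^\top Q_2,P\rangle+\langle K_2^\top K_2,P'\rangle-2\langle Q_2^\top Q_1,A_0\rangle-2\langle K_2^\top K_1,B_0\rangle+\|Q_1\|^2+\|K_1\|^2$$
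*over $k\times k$ matrices satisfying*
$$\begin{pmatrix}P&I&A_0\\ I&P'&B_0\\ A_0^\top&B_0^\top&I\end{pmatrix}\succeq0.\tag{2}$$
*For rational weights, it can be computed to within $2^{-b}$ in time polynomial in $b$ and the input length. In exact arithmetic, at most $k$ rank-reduction steps convert any feasible point into a gauge transformation of no greater cost.*

*Proof sketch.* The program describes alignment with unlimited padding. If more than $k/2$ extra columns are in use, a dimension count yields a deformation along which the cost is affine. Following it frees one column. *Full proof in Appendix A.1.*

**Theorem 3.2 (Hardness Below the Threshold).** *Let $p(k)$ be computable in time polynomial in $k$, with $0\le p(k)<\lfloor k/2\rfloor$ for all large $k$. Computing $\Delta_{p(k)}$ to within $2^{-k^2}$ is NP-hard, even when $d=4k$ and all four matrices are rational with orthonormal columns.*

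*If also $p(k)\le k/2-k^{c}$ for a fixed $c>0$ and all large $k$, then computing it to within $k^{-C}$ is NP-hard, for an absolute constant $C$.*

*Proof sketch.* Nearly orthogonal heads simulate a quadratic minimization over contractions with at most $p$ singular values below one. One column below the threshold, this can express the distance from an interior point to the boundary of the operator-norm ball. A suitable metric makes that distance encode the clique number of a graph. A second reduction, from Max-Cut, covers small $p$. *Full proof in Appendix B.*

The next result shows, without any complexity assumption, that every column up to the threshold can be needed.

**Theorem 3.3 (From Close Products to Close Weights).** *For $p\ge\lfloor k/2\rfloor$,*
$$\rho\le\Delta_p\le\rho+2\|Q_1K_1^\top-Q_2K_2^\top\|_* .$$
*For each $p<\lfloor k/2\rfloor$ and $\varepsilon\in(0,1)$, there are pairs with $\rho=0$ and all operator norms at most $2$ such that*
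$$\|Q_1K_1^\top-Q_2K_2^\top\|_*\le\varepsilon,\qquad \Delta_p\ge\tfrac12,\qquad \Delta_{p+1}\le\varepsilon .$$
*Proof in Appendix A.2.*

## 4 Architectural Extensions

To align two attention layers, we minimize the total squared distance over head permutations and the gauge transformations of all widened pairs.

**Corollary 4.1 (Multi-Head Layers).** *Without RoPE, if every pair is widened by at least half its width, rounded down, the layer distance can be computed to within $2^{-b}$ in polynomial time.*

*If the value–output pairs are instead widened by $p(k)$ as in Theorem 3.2, its hardness conclusions hold for layers with $h=4$, $d_k=d_v=k$ and $d_{\rm model}=4k$. They hold with or without RoPE, even when both layers have balanced query–key Gram matrices and orthonormal value matrices. Proof in Appendix B.5.*

Passing first to the canonical form of Anonymous (n.d., Proposition E.9) therefore does not remove the obstruction.

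## 5 Implications for Landscape Geometry

A *second-order critical point* has zero gradient and positive semidefinite Hessian. A local minimum is *spurious* if it is not global.

**Theorem 5.1 (Landscape Threshold).**

1. *If $p\ge k/2$ and $X_0^\top X_0-Y_0^\top Y_0$ is invertible, every second-order critical point of $f_p$ is a global minimum.*
2. *If $p<k/2$, then $f_p$ has a spurious local minimum for a nonempty open set of weights.*

*Proof in Appendix C.*

The determinant of the matrix in part 1 is a nonzero rational function of the weights, so the hypothesis fails only on a set of measure zero. For even $k$, the landscape and complexity thresholds coincide. A single column then separates an NP-hard problem from one that generically has no spurious local minima.

## 6 Practical Implications for Model Merging

Let $E=\bar Q_2G-\bar Q_1$ and $F=\bar K_2G^{-\top}-\bar K_1$. Averaging the aligned weights gives the product
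$$(\bar Q_1+E/2)(\bar K_1+F/2)^\top=\tfrac12\big(Q_1K_1^\top+Q_2K_2^\top\big)-\tfrac14EF^\top .$$
Its nuclear-norm distance from the mean product is at most $f_p(G)/8$. For $k=64$, this bound can be minimized globally at width $96$, using a semidefinite constraint of order $192$. Width $95$ does not always attain the same value. The price is a merged head with 50% more parameters.

## 7 Related Work

Ainsworth et al. (2023) study alignment by permutations, where the hardness comes from coupling between layers. Zhang et al. (2025) solve attention alignment over the orthogonal group in closed form and then optimize a scalar rescaling. Tran et al. (2026) use the full objective $f_0$ and derive its gradient for a matching algorithm.

The same distance appears in Ma, Li and Chi (2021), who give a local existence result and a first-order condition for its minimizer. Elser (2016) studies projection onto the constraint in (1) and proposes an iterative method without a global guarantee. The example in Theorem 3.3 rests on the known failure of matrix multiplication to be an open map; see Behrends (2017).

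The lifting (2) is standard in quadratic matrix programming (Beck, 2007). It has $k^2+k(k+1)/2$ linear constraints, so the rank bound of Barvinok (1995) and Pataki (1998) gives exactness at total width about $\sqrt3\,k$, which is $110$ for $k=64$. The generic landscape theorem of Boumal, Voroninski and Bandeira (2020) for the factorization of Burer and Monteiro (2003) requires essentially the same width. We borrow the ideas of rank reduction and Lagrangian certificates from these works. Our results lower the width to $3k/2$ and show that it cannot be lowered further.

The reduction next to the threshold passes through the $2\to4$ norm, whose NP-hardness is known (Barak et al., 2012). We derive the version we need from the theorem of Motzkin and Straus (1965).

## 8 Discussion and Future Directions

The lower bounds are worst-case statements about the Frobenius objective. They do not imply that trained models are hard to align, and we make no claim about the accuracy of merged networks. Next to the threshold, our reduction needs exponentially small error, which is the accuracy that Theorem 3.1 attains on the other side. We leave open whether inverse-polynomial accuracy is hard at $p=\lfloor k/2\rfloor-1$.

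## 9 Conclusion

For full-rank pairs, widening from $k$ to $\lfloor3k/2\rfloor$ turns gauge alignment into a convex problem and captures all the benefit that padding can offer. With any less widening, high-accuracy alignment is NP-hard, and the optimal distance can be larger by an unbounded factor.

## A Complete Proofs for Convexity and Distance

### A.1 Proof of Theorem 3.1

Among all factorizations $N=ZZ'^\top$, the minimum of $\|Z\|^2+\|Z'\|^2$ is $2\|N\|_*$. The singular value decomposition attains it with $\operatorname{rank}N$ columns (Srebro et al., 2004). Optimizing the extra columns in (1) therefore gives
$$\Delta_p=\rho+\min\{\mathcal F(X,Y):X,Y\in\mathbb R^{k\times k},\ \operatorname{rank}(M-XY^\top)\le p\},\tag{3}$$
where
$$\mathcal F(X,Y)=\|X-X_0\|^2+\|Y-Y_0\|^2+2\|M-XY^\top\|_* .$$

**Lemma A.1 (Rank Reduction).** *If $r=\operatorname{rank}(M-XY^\top)>k/2$, this rank can be decreased without increasing $\mathcal F$.*

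*Proof.* Take a compact singular value decomposition $M-XY^\top=U\Omega V^\top$, with $\Omega\succ0$ of order $r$. The conditions $Xb\in\operatorname{col}U$ and $Yb\in\operatorname{col}V$ are $2(k-r)<k$ linear equations in $b$. Choose a unit solution, and write $Xb=U\xi$ and $Yb=V\zeta$.

Let $a=\xi-\zeta$ if this vector is nonzero, and otherwise let $a$ be any nonzero vector. In both cases $a\zeta^\top+\xi a^\top$ is symmetric. Set $X_t=X+tUab^\top$ and $Y_t=Y+tVab^\top$. Then
$$M-X_tY_t^\top=U\Omega_tV^\top,\qquad \Omega_t=\Omega-t(a\zeta^\top+\xi a^\top)-t^2aa^\top .$$
Since $a^\top\Omega_ta\to-\infty$ as $|t|\to\infty$, the maximal interval around $0$ on which $\Omega_t\succ0$ is bounded. At both endpoints, $\Omega_t$ is singular.

On the closed interval, the nuclear norm equals $\operatorname{tr}\Omega_t$. The coefficient of $t^2$ in $\mathcal F(X_t,Y_t)$ is thus $\|a\|^2+\|a\|^2-2\|a\|^2=0$. The cost is affine in $t$, so one endpoint has the required properties. ∎

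By the lemma and (3), $\Delta_p=\rho+\min\mathcal F=\Delta_{2k}$ for all $p\ge\lfloor k/2\rfloor$.

If $AB^\top=I$, the Gram matrix of the rows of $A$, $B$ and $[I\ \ 0]$ satisfies (2), and its objective value is the alignment cost. Conversely, given (2), factor the Schur complement of the last block. This supplies $2k$ extra columns for $A_0$ and $B_0$ that realize the same Gram matrix. Hence the program has value $\Delta_{2k}$. Applying Lemma A.1 repeatedly to $(R_QA_0,R_KB_0)$ gives the stated conversion.

In the free variables of (2), the feasible set contains a ball of constant radius around $P=P'=2I$, $A_0=B_0=0$. The matrices $Q_2^\top Q_2$ and $K_2^\top K_2$ are rational and positive definite, so an optimum has norm at most exponential in a polynomial of the input length. The ellipsoid method minimizes a linear function to within $2^{-b}$ in polynomial time over a convex body with such inner and outer balls and a polynomial-time separation oracle (Grötschel et al., 1988). Positive semidefiniteness has such an oracle. ∎

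### A.2 Proof of Theorem 3.3

The lower bound $\rho$ is immediate from (1). For the upper bound, evaluate $\mathcal F$ at $(X_0,Y_0)$ and use
$$M-X_0Y_0^\top=\hat Q^\top(Q_2K_2^\top-Q_1K_1^\top)\hat K.$$

For the example, let $r=p+1\le k/2$ and $\epsilon_0=\varepsilon/(2r)$. With blocks of sizes $r,r,k-2r$ and $0<\tau<1$, set
$$X_0=\operatorname{diag}(I,\tau I,I),\qquad Y_0=\operatorname{diag}(\tau I,I,I),\qquad M_\tau=\begin{pmatrix}\tau I&0&0\\ \epsilon_0I&\tau I&0\\0&0&I\end{pmatrix}.$$
Take the pairs $(X_0,Y_0)$ and $(M_\tau,I)$, adding zero rows if $d>k$. Their products differ by a matrix of rank $r$ and nuclear norm $\varepsilon/2$. By (3), $\Delta_{p+1}\le\varepsilon$.

Suppose that $\Delta_p<1/2$ along a sequence $\tau\to0$. A subsequence of minimizers converges to $X,Y\in\mathbb R^{k\times(k+p)}$ with $XY^\top=M_0$. The first block of rows of $X$ is at distance less than $1$ from an orthonormal system, so these rows are independent. The same holds for the second block of rows of $Y$.

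If $u^\top X=0$, then $u^\top M_0=0$, so $u$ is supported on the first block, and hence $u=0$. Likewise, $Y^\top v=0$ forces $v$ to be supported on the second block, and hence $v=0$. Both $X$ and $Y$ therefore have rank $k$. Sylvester's inequality gives $\operatorname{rank}M_0\ge k-p$, whereas $\operatorname{rank}M_0=k-p-1$. Thus $\Delta_p\ge1/2$ for all small $\tau$. ∎

## B Complete Proofs for Hardness

Let $\mathcal C_{n,p}$ be the set of upper-left $n\times n$ corners of orthogonal matrices of order $n+p$. Equivalently, $T\in\mathcal C_{n,p}$ when $I-TT^\top$ is positive semidefinite of rank at most $p$. Define
$$\Psi_{S,D}(T)=\|\operatorname{sk}(TS^\top)\|^2-\langle D,T\rangle .$$
On matrices of operator norm at most one, this function has Lipschitz constant at most $2\|S\|^2+\|D\|$.

### B.1 From Alignment to Contractions

**Lemma B.1.** *Let $S,D\in\mathbb Q^{k\times k}$. For small rational $\eta>0$, one can construct in polynomial time two pairs in $\mathbb Q^{4k\times k}$, with orthonormal columns, such that for every $p$,*
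$$\Delta_p=4k+4\eta^2\Big(\min_{\mathcal C_{k,p}}\Psi_{S,D}-\|S\|^2\Big)+O(\eta^3).$$
*The implied constant and the required lower bound on $1/\eta$ are polynomial in $k$, $\|S\|$ and $\|D\|$.*

*Proof.* For any square $Z$, the matrix
$$\mathcal K(Z)=\begin{pmatrix}2Z\\ I-Z^\top Z\end{pmatrix}(I+Z^\top Z)^{-1}$$
has orthonormal columns. In the first $2k$ coordinates, place $Q_1=\mathcal K(\eta^2D/2+\eta S)$ and $Q_2=\binom I0$. In the last $2k$, place $K_1=\mathcal K(\eta^2D/2-\eta S)$ and $K_2=\binom I0$. Then $M=I$ and
$$X_0=\eta^2D+2\eta S+O(\eta^3),\qquad Y_0=\eta^2D-2\eta S+O(\eta^3).$$

In (1), write $X=U+V$ and $Y=U-V$. The constraint becomes
$$UU^\top-VV^\top=I,\qquad \operatorname{sk}(UV^\top)=0 .$$
In particular $\|U\|^2=k+\|V\|^2$, so the full alignment cost is
$$4k+4\big(\|V-\eta\bar S\|^2-\eta^2\|S\|^2-\eta^2\langle\bar D,U\rangle\big)+O(\eta^3)(\|U\|+\|V\|).\tag{4}$$

*Lower bound.* Comparison with $(U,V)=(\bar I,0)$ shows that a minimizer has $\|V\|=O(\eta)$. The matrix $H=(I+VV^\top)^{-1/2}U$ has orthonormal rows, and $H=U+O(\eta^2)$. Hence $\operatorname{sk}(HV^\top)=O(\eta^3)$. Let $T\in\mathcal C_{k,p}$ consist of the first $k$ columns of $H$. Then
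$$\|V-\eta\bar S\|\ge\|\operatorname{sk}(H(V-\eta\bar S)^\top)\|\ge\eta\|\operatorname{sk}(TS^\top)\|-O(\eta^3).$$
Substitution in (4) gives the lower bound.

*Upper bound.* Extend $T\in\mathcal C_{k,p}$ to $H\in\mathbb R^{k\times(k+p)}$ with orthonormal rows. Put
$$W=\eta\big(\bar S-\operatorname{sk}(\bar SH^\top)H\big).$$
Then $WH^\top$ is symmetric and $\|W-\eta\bar S\|=\eta\|\operatorname{sk}(TS^\top)\|$. With $P=(I-WW^\top)^{-1/2}=I+O(\eta^2)$, the point $(U,V)=(PH,PW)$ is feasible. Substitution in (4) completes the proof. ∎

### B.2 Pinning a Block

For $R\in\mathbb Q^{\ell\times n}$ and $S,D\in\mathbb Q^{n\times n}$, define
$$\Phi(T)=\tfrac12\|TR^\top\|^2+\Psi_{S,D}(T).$$

**Lemma B.2.** *Let $k\ge\max(2,n+\ell)$ and let $\varepsilon\in(0,1)$ be rational. Computing $\min_{\mathcal C_{n,p}}\Phi$ to within $\varepsilon$ reduces, in time polynomial in $k$ and the input length, to computing $\Delta_p$ for width-$k$ pairs as in Lemma B.1. The accuracy required of $\Delta_p$ is inverse-polynomial in $k$, $\|R\|$, $\|S\|$, $\|D\|$ and $1/\varepsilon$.*

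*Proof.* Add zero rows to $R$ so that $k=n+\ell$. Set
$$S'=\begin{pmatrix}0&R\\0&S\end{pmatrix},\qquad D'=\lambda I_\ell\oplus D .$$
Direct calculation gives $\Psi_{S',D'}(I_\ell\oplus T)+\lambda\ell=\Phi(T)$.

Conversely, extend $T'\in\mathcal C_{k,p}$ to an orthogonal matrix $\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)$ of order $k+p$, where $a$ has order $\ell$. With $\tau=\ell-\operatorname{tr}a$, orthogonality gives
$$\|a-I\|^2+\|b\|^2=2\tau,\qquad \|c\|=\|b\|,\qquad e^\top e=I-b^\top b .$$
Since $(1-\sigma)^2\le1-\sigma^2$ on $[0,1]$, an orthogonal polar factor of $e$ is within $\|b\|$ of $e$. Its corner $T\in\mathcal C_{n,p}$ therefore satisfies $\|T'-(I_\ell\oplus T)\|^2\le6\tau$. With $L=2\|S'\|^2+\|D\|$, we obtain
$$\Psi_{S',D'}(T')+\lambda\ell\ge\Phi(T)-L\sqrt{6\tau}+\lambda\tau\ge\Phi(T)-\frac{3L^2}{2\lambda}.$$
Choose a polynomially bounded integer $\lambda>3L^2/\varepsilon$ and apply Lemma B.1. ∎

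### B.3 One Column Below the Threshold

**Encoding the clique number.** Consider a graph with $\nu$ vertices, edge set $\mathcal E$ and clique number $\omega$. In polynomial time, one can construct a multiset $\Xi\subset\{\pm1\}^\nu$ on which any four coordinates are independent and uniform (Alon et al., 1986). By repetition, assume $s=|\Xi|\ge\nu$.

Let $Jx$ list the following linear forms in $x\in\mathbb R^\nu$:

- $\langle\xi,x\rangle$ for each $\xi\in\Xi$;
- $x_i+x_j$ and $x_i-x_j$ for each edge $\{i,j\}$;
- $x_i$, repeated $2s-2\deg(i)$ times, for each vertex $i$.

Using $\sum_\xi\langle\xi,x\rangle^4=s\big(3\|x\|^4-2\sum_ix_i^4\big)$, we find
$$\|Jx\|^2=3s\|x\|^2,\qquad \sum_l(Jx)_l^4=3s\|x\|^4+12\sum_{\{i,j\}\in\mathcal E}x_i^2x_j^2 .$$
The Motzkin–Straus theorem states that the maximum of $\sum_{\{i,j\}\in\mathcal E}y_iy_j$ over the probability simplex is $\frac12(1-1/\omega)$. Consequently,
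$$m_4:=\max_{z\in\operatorname{col}J,\ \|z\|=1}\sum_lz_l^4=\frac{3s+6(1-1/\omega)}{9s^2}.$$
An inverse-polynomial approximation of $m_4$ thus determines $\omega$.

Let $n_0$ be the number of forms. Adding zero forms lets us work in any dimension $n\ge n_0$. The projector $\Pi=JJ^\top/(3s)$ onto $\operatorname{col}J$ is rational.

**Lemma B.3.** *If $n_0\le p+1\le k/2$, computing $\omega$ reduces in time polynomial in $k$ to computing $\Delta_p$ to within $2^{-O(k\log k)}$.*

*Proof.* Take $n=p+1$. Then $\mathcal C_{n,p}=\{T:\|T\|_{\rm op}=1\}$. For a large integer $\beta$, let $\delta=1/\beta$ and $a_i=\beta^i$. Put
$$S=\operatorname{diag}(a_1,\dots,a_n),\qquad T_0=(1-\delta)\Pi,\qquad q(E)=\tfrac12\|E\|^2+\|\operatorname{sk}(ES)\|^2 .$$
Up to a rational constant, $q(T-T_0)$ has the form $\Phi(T)$ with $R=I_n$. Since $k\ge2n$, Lemma B.2 applies to
$$\mu=\min_{\|T\|_{\rm op}=1}q(T-T_0).$$

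Moving toward $T_0$ decreases the objective, so the constraint may be replaced by $\|T\|_{\rm op}\ge1$. This region is the union of the half-spaces $u^\top Tv\ge1$ over unit vectors $u,v$. Hence
$$\mu=\min_{\|u\|=\|v\|=1}\frac{(1-u^\top T_0v)^2}{q^*(uv^\top)},\qquad q^*(Z):=\max_{q(E)\le1}\langle Z,E\rangle^2 .\tag{5}$$
Here $\sqrt{q^*}$ is a norm, and $q^*(Z)\le2\|Z\|^2$.

The form $q$ splits into blocks of size at most two:
$$2q(E)=\sum_iE_{ii}^2+\sum_{i<j}\big(E_{ij}^2+E_{ji}^2+(a_jE_{ij}-a_iE_{ji})^2\big).$$
Inverting these blocks gives
$$q^*(zz^\top)=2\sum_iz_i^4+2\sum_{i<j}\Big(1+\frac{1+2a_ia_j}{1+a_i^2+a_j^2}\Big)z_i^2z_j^2 .$$
Each fraction is at most $3\delta$. For a unit vector $z$, it follows that
$$0\le q^*(zz^\top)-1-\sum_iz_i^4\le3\delta .\tag{6}$$

Taking $u=v\in\operatorname{col}J$ in (5) gives $\delta^2/\mu\ge1+m_4$.

Conversely, let $u,v$ attain (5). The numerator is at least $\delta^2$ and at most $2\mu\le2\delta^2$. Hence $u^\top\Pi v\ge1-2\delta$, which implies
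$$\|u-\Pi v\|^2\le4\delta,\qquad \|v-\Pi v\|^2\le4\delta .$$
Both $u$ and $v$ are therefore within $O(\sqrt\delta)$ of $z=\Pi v/\|\Pi v\|$. By (6),
$$1+m_4\le\delta^2/\mu\le q^*(uv^\top)\le1+m_4+O(\sqrt\delta),$$
with an absolute constant.

Since $\delta^2/2\le\mu\le\delta^2$, an approximation of $\mu$ to within $\delta^3$ determines $m_4$ to within $O(\sqrt\delta)$. A value of $\beta$ polynomial in $k$ suffices to recover $\omega$. All data then have polynomial bit length and norm $2^{O(k\log k)}$, so Lemma B.2 gives the claim. ∎

### B.4 Small Widenings

**Lemma B.4.** *If $k\ge2p+\nu$, Max-Cut on $\nu$ vertices reduces in time polynomial in $k$ to computing $\Delta_p$ to within $k^{-O(1)}$.*

*Proof.* Let $n=p+\nu$, and label the last $\nu$ coordinates by the vertices $1,\dots,\nu$. Let $N$ be skew-symmetric, with entries $\pm1$ on edges and zero elsewhere. Set
$$S=0_p\oplus\operatorname{diag}(1,\dots,\nu),\qquad D=2\epsilon(NS-SN),\qquad R=\kappa[I_p\ \ 0],$$
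and write $\Psi=\Psi_{S,D}$. Implied constants below are polynomial in $n$.

*Using up the extra columns.* Split $T\in\mathcal C_{n,p}$ as $[T_a\ \ T_b]$, where $T_a$ has $p$ columns. The function $\Psi$ depends only on $T_b$. Since $\|T\|^2\ge\nu$, the squared distance from the contraction $T_b$ to the matrices with orthonormal columns is at most $\nu-\|T_b\|^2\le\|T_a\|^2$. With $L=2\|S\|^2+\|D\|$, this gives
$$\Phi(T)\ge\min_{\mathrm O(n)}\Psi-L\|T_a\|+\tfrac12\kappa^2\|T_a\|^2\ge\min_{\mathrm O(n)}\Psi-\frac{L^2}{2\kappa^2}.$$
Conversely, replacing the first $p$ columns of an orthogonal matrix by zero produces an element of $\mathcal C_{n,p}$. Hence $\min\Phi\le\min_{\mathrm O(n)}\Psi$.

*Completing the square.* For orthogonal $T$, put $\Gamma=\operatorname{sk}(TS)$. Then $\langle N,\Gamma\rangle=\langle NS,T\rangle$ and $\langle TNT^\top,\Gamma\rangle=\langle SN,T\rangle$. Therefore
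$$\Psi(T)=\|\Gamma-\epsilon(N-TNT^\top)\|^2-\epsilon^2\|N-TNT^\top\|^2 .\tag{7}$$

*Lower bound.* A minimizer satisfies $\Psi(T)\le\Psi(I)=0$, so (7) gives $\|\Gamma\|\le4\epsilon\|N\|$. Thus
$$TS^2-S^2T=2\Gamma S-2ST^\top\Gamma T=O(\epsilon).$$
Each nonzero eigenvalue of $S^2$ is simple and differs from all other eigenvalues by at least one. For each vertex $j$, we get $Te_j=\sigma_je_j+O(\epsilon)$ with $\sigma_j=\pm1$. It follows that $\|N-TNT^\top\|^2=8\operatorname{cut}(\sigma)+O(\epsilon)$, and so $\Psi(T)\ge-8\epsilon^2\operatorname{cut}(\sigma)-O(\epsilon^3)$.

*Upper bound.* Given signs $\sigma$, let $\Sigma=I_p\oplus\operatorname{diag}(\sigma)$. Define a skew-symmetric $Z$ by $Z_{ij}=4N_{ij}/(i\sigma_i+j\sigma_j)$ on cut edges and zero elsewhere. The denominators are nonzero integers. For $T=e^{\epsilon Z}\Sigma$, we have
$$\Gamma=\epsilon(N-\Sigma N\Sigma)+O(\epsilon^2).$$
Then (7) gives $\Psi(T)=-8\epsilon^2\operatorname{cut}(\sigma)+O(\epsilon^3)$.

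Altogether,
$$\min_{\mathcal C_{n,p}}\Phi=-8\epsilon^2\operatorname{maxcut}+O(\epsilon^3+\kappa^{-2}).$$
Choose $1/\epsilon$ and then $\kappa$ polynomially large, and apply Lemma B.2 with $\ell=p$. ∎

### B.5 Proofs of Theorem 3.2 and Corollary 4.1

Reduce a satisfiability instance both to a clique instance and to a Max-Cut instance. Let $n_0$ be the number of forms for the first and $\nu$ the number of vertices of the second. Choose a sufficiently large, polynomially bounded $k\ge2n_0+\nu$.

If $p(k)+1\ge n_0$, Lemma B.3 applies, because $p(k)+1\le k/2$. Otherwise $k\ge2p(k)+\nu$, and Lemma B.4 applies. Accuracy $2^{-k^2}$ suffices in both cases. When $p(k)\le k/2-k^c$, take $k\ge\nu^{1/c}$ and use Lemma B.4 alone. This proves Theorem 3.2.

For the positive part of Corollary 4.1, compute the $2h^2$ distances between pairs of the same type and solve the resulting assignment problem.

For the negative part, place the hard instance in the value–output pair of head $1$. Let all other pairs agree in the two layers, with orthonormal value matrices. Take the query–key pair of head $i$ to be $3i$ times a pair with orthonormal columns.

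Since $AB^\top=I$ implies $\|A\|^2+\|B\|^2\ge2k$, every gauge copy of the query–key pair of head $j$ has norm at least $3j\sqrt{2k}$. A nonidentity permutation matches some head $j$ of the second layer to a head $i<j$ of the first, at cost at least $18k$. The identity permutation has optimal cost $\Delta_p\le8k$. The layer distance therefore equals $\Delta_p$. RoPE only restricts the query–key transformations to a subgroup, so the same argument applies. ∎

## C Complete Proofs for the Landscape Threshold

Since $M$ is invertible, the constraint in (1) is regular. Its tangent space is given by
$$\dot XY^\top+X\dot Y^\top=0.\tag{8}$$
The map $G\mapsto(X,Y)$ is the orbit map of a transitive action, hence a surjective submersion. We may therefore study local minima and second-order critical points in (1).

A feasible point is critical exactly when some multiplier $\Lambda$ satisfies
$$X-\Lambda Y=\bar X_0,\qquad Y-\Lambda^\top X=\bar Y_0 .\tag{9}$$
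Up to a factor of two, the Hessian there is the restriction to (8) of
$$\mathcal H=\|\dot X\|^2+\|\dot Y\|^2-2\langle\dot X,\Lambda\dot Y\rangle .$$
If $\|\Lambda\|_{\rm op}\le1$, the Lagrangian is convex, and the point is a global minimum.

### C.1 No Spurious Points for $p\ge k/2$

Consider a second-order critical point. By changing the bases $\hat Q$ and $\hat K$, assume $\Lambda=\operatorname{diag}(s_1,\dots,s_k)$ with $s_j\ge0$. This change preserves $X_0^\top X_0-Y_0^\top Y_0$. Suppose for a contradiction that $s_m>1$ for some $m$. Let $\mathcal I=\{i:s_i=1\}$, and let $\mathcal J$ be its complement.

By (9), $X=[X'\ \ Z]$ and $Y=[Y'\ \ Z]$ have the same extra columns, and the rows $z_j$ of $Z$ vanish for $j\in\mathcal J$. If $\dot X=\dot Y=W$ has rows $w_j$, then
$$\mathcal H=2\sum_j(1-s_j)\|w_j\|^2 .$$
It suffices to find such a tangent direction with rows supported on $\mathcal I\cup\{m\}$ and with $w_m\ne0$.

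If $Zc=0$ for some $c\ne0$, take $W=[0\ \ e_mc^\top]$. Otherwise $|\mathcal I|\ge p\ge k/2$. Write the rows of $X'$ and $Y'$ as column vectors $x_j$ and $y_j$. Equation (9) gives
$$X_0^\top X_0-Y_0^\top Y_0=\sum_{j\in\mathcal J}(1-s_j^2)(x_jx_j^\top-y_jy_j^\top).$$
This matrix is invertible, so the vectors $x_j,y_j$ with $j\in\mathcal J$ span $\mathbb R^k$. Hence $|\mathcal I|=|\mathcal J|=p=k/2$. These vectors form a basis of $\mathbb R^k$, and the $z_i$ with $i\in\mathcal I$ form a basis of $\mathbb R^p$.

Choose $b$ with $x_m^\top b=1$ and $y_m^\top b=-1$, and with $x_j^\top b=y_j^\top b=0$ for all other $j\in\mathcal J$. Let $\xi=X'b$ and $\zeta=Y'b$. For $W=[(\xi-\zeta)b^\top\ \ C]$, equation (8) reads
$$\Gamma+CZ^\top+ZC^\top=0,\qquad \Gamma=\xi\xi^\top-\zeta\zeta^\top .$$
The matrix $\Gamma$ is symmetric, is supported on $(\mathcal I\cup\{m\})^2$, and has $\Gamma_{mm}=0$. The equation is therefore solved by choosing the rows of $C$ so that
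$$\langle c_i,z_{i'}\rangle=-\Gamma_{ii'}/2,\qquad \langle c_m,z_i\rangle=-\Gamma_{mi}\qquad(i,i'\in\mathcal I),$$
with all other rows zero. Since $w_m=(2b,c_m)\ne0$, we obtain $\mathcal H<0$, a contradiction. ∎

### C.2 Spurious Minima for $p<k/2$

Take $Q_2=K_2=I$, $Q_1=X_0$ and $K_1=Y_0$, adding zero rows if $d>k$. Specify the full rows of $X,Y\in\mathbb R^{k\times(k+p)}$ and the multiplier $\Lambda=\operatorname{diag}(s_j)$ as follows.

| Row | Row of $X$ | Row of $Y$ | Multiplier |
|---|---|---|---|
| $i$, for $1\le i\le p$ | $e_{k+i}$ | $e_{k+i}$ | $1$ |
| $p+i$, for $1\le i\le p$ | $e_{p+i}$ | $e_{p+i}+e_i$ | $0$ |
| $j$, for $2p<j<k$ | $e_j$ | $e_j$ | $0$ |
| $k$ | $2e_k$ | $e_k/2$ | $1+\epsilon$ |

Then $XY^\top=I$. The extra columns on the left sides of (9) vanish, so (9) defines $X_0$ and $Y_0$ for which this point is critical.

At $\epsilon=0$, the form $\mathcal H$ is positive semidefinite. A null direction has $\dot X=\dot Y=W$, with $w_j=0$ for $p<j<k$. The rows of $X$ and $Y$ in that range span $e_1,\dots,e_{k-1}$. For a tangent null direction, (8) therefore forces
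$$w_l=a_le_k+\sum_{i\le p}c_{li}e_{k+i}\qquad(l\le p\text{ or }l=k).$$
The remaining equations are
$$\tfrac52a_k=0,\qquad c_{ki}+2a_i=0,\qquad c_{ki}+\tfrac12a_i=0,\qquad c_{ii'}+c_{i'i}=0\qquad(i,i'\le p).$$
Their solutions are exactly the infinitesimal rotations of the extra columns, and these have $w_k=0$.

For small $\epsilon>0$, the Hessian is thus positive definite transverse to the $\mathrm O(p)$-orbit of the point, along which the cost is constant. This orbit has a compact neighborhood on which it minimizes the cost, with strictly larger cost on the boundary.

The minimum is spurious. Replacing the last rows by $-e_k/2$ and $-2e_k$ preserves feasibility and lowers the cost by $25\epsilon/2$.

In the coordinates $AB^\top=I$, the feasible set does not depend on the weights. Both strict inequalities therefore persist under small perturbations of all four matrices. Restricting to matrices of full column rank leaves a nonempty open set of weights with a spurious local minimum. ∎
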